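# Penalties that are exact for local minimizers under the nonnegative orthogonal constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a function with Lipschitz gradient over the nonnegative matrices in the Stiefel manifold ${\rm St}(n,r)$, through penalty problems posed on that manifold. Known exactness theorems guarantee that global minimizers of such problems are feasible. We show that local minimizers need not be: for all $n\ge r\ge8$, the usual $\ell_1$ penalty can have an infeasible strict local minimizer that persists for every penalty parameter and is not improved by changing the sign of a column. Our main result is that this obstruction disappears, for all $n\ge r$, once the columns receive different priorities. For two explicit penalties we prove a global error bound in which the Riemannian gradient of the penalty controls the infeasibility. It follows that, above an explicit threshold, every local minimizer of their $\ell_1$ versions that no column sign change improves is feasible and locally optimal, with no assumption on zero rows. When $n=r$, approximate stationarity suffices. One penalty is convex with geometrically decreasing weights, and we show that such decay is necessary for fixed weights. The other is permutation invariant and has a polynomial threshold. Its smooth version gives a gradient method that reaches any prescribed feasibility from any starting point in polynomially many steps, without rounding.

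## 1 Introduction

For $n\ge r$, equip $\mathbb R^{n\times r}$ with the trace inner product, and put
$${\rm St}(n,r)=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\},\qquad \mathcal S_+^{n,r}={\rm St}(n,r)\cap\mathbb R_+^{n\times r}.$$
We consider
$$\min_{X\in\mathcal S_+^{n,r}}f(X),\tag{1.1}$$
where $\nabla f$ is $L$-Lipschitz on $\mathbb R^{n\times r}$. An objective given only near ${\rm St}(n,r)$ can be brought to this form by a cutoff. Let $G$ be the maximum of $\|\nabla f\|_F$ on the convex hull of ${\rm St}(n,r)$.

Problem (1.1) includes nonnegative principal component analysis and several clustering models. For $n=r$ its feasible points are the permutation matrices, so it also includes the quadratic assignment problem.

A common approach keeps orthogonality and penalizes negativity:
$$\min_{X\in{\rm St}(n,r)}\Phi_\rho(X):=f(X)+\rho\,\psi(X).\tag{1.2}$$
Here $\psi\ge0$ vanishes exactly at the feasible points. A solver for (1.2) finds at best a local minimizer. We therefore ask whether $\psi$ can be chosen so that local minimizers are feasible. The classical answer for general nonlinear programs assumes an extended Mangasarian–Fromovitz condition [5]. For $r\ge2$ that condition fails at every point of $\mathcal S_+^{n,r}$.

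### 1.1 Related works

Wen and Yin [14] applied an augmented Lagrangian method on the Stiefel manifold to the quadratic assignment problem. Qian, Pan and Xiao [11], whose paper is our starting point, studied (1.2) with three penalties: the $\ell_1$ distance to the nonnegative cone, its Moreau envelope, and the squared Frobenius distance. They proved exactness for global minimizers, assuming that these have no zero rows when $n>r>1$, and assuming a calmness condition for the two smooth penalties. Their algorithm constructs an auxiliary feasible point in each outer iteration, and the feasibility of its limits is derived from that step. They left methods based on the $\ell_1$ penalty for future work.

Chen, He and Zhang [4] obtained error bounds with optimal exponents, and exact penalties for Lipschitz objectives. The error bounds in [4, 11] estimate the distance to $\mathcal S_+^{n,r}$ by the value of a residual. They do not exclude infeasible stationary points of that residual.

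Other methods keep nonnegativity instead. Jiang, Meng, Wen and Chen [9] penalize orthogonality over nonnegative matrices with unit columns. Wang, Chang, Cui and Pang [13] prove feasibility results for local solutions of related models in orthogonal nonnegative matrix factorization. The support-set algorithm of Wang, Liu and Chen [12], for $1<r<n$, stays feasible throughout and finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations.

The closest landscape result that we know concerns $n=r$. The local maximizers of the entrywise $\ell_4$ norm on the orthogonal group are the signed permutation matrices (Boumal [1], Jin [10]).

### 1.2 Our contributions

Write $x_-=\max(0,-x)$ and $\vartheta_0(x)=\|x_-\|_1$. For $0<\gamma\le1$, let $\vartheta_\gamma$ be the Moreau envelope of $\vartheta_0$ with parameter $\gamma$. On unit vectors, $\vartheta_1(x)=\frac12\|x_-\|^2$. Up to scaling, the penalties of [11] are thus $\sum_j\vartheta_\gamma(X_j)$ with $\gamma\in[0,1]$, where $X_j$ is the $j$th column. Set
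$$\kappa=\begin{cases}1/\gamma,&\gamma>0,\\ \sqrt n,&\gamma=0,\end{cases}\qquad \eta=10^{-21}\kappa^{-25},\qquad \varepsilon_0=(10\kappa)^{-2}.$$

We combine the same column penalties in two other ways. The **graded penalty** is
$$\psi(X)=\sum_{j=1}^r\eta^j\,\vartheta_\gamma(X_j),\qquad\text{with }\omega:=\eta^r.\tag{1.3}$$
For the **sorted penalty**, arrange the numbers $\vartheta_\gamma(X_j)$ as $t_1\le\dots\le t_r$ and put
$$\psi(X)=\min_{1\le j\le r}\big\{t_1+\dots+t_{j-1}+\omega t_j+2\kappa\omega(r-j)\big\},\qquad\text{with }\omega:=\eta/r.\tag{1.4}$$
In each case $\omega$ is the smallest positive weight. Penalty (1.3) is convex, and for $\gamma=0$ it is the distance to the nonnegative cone in a weighted $\ell_1$ norm. Penalty (1.4) is invariant under row and column permutations, and costs $O(nr)$ operations to evaluate.

We prove the following results.

1. Both penalties satisfy a global error bound in terms of their Riemannian gradient, for all $n\ge r$. Once the signs of the columns are chosen correctly, they have no infeasible stationary points (Theorem 1).
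2. For $\gamma=0$, both are exact for local minimizers, up to column sign changes. For (1.4) the threshold is $G+L$ times a polynomial in $n$ (Theorem 2).
3. For $\gamma>0$, a gradient method for (1.4) needs no rounding, and its iteration bound has no explicit dependence on $n$ (Theorem 3).
4. With equal weights, the first result fails for the quadratic penalty and the second fails for the $\ell_1$ penalty. Any fixed column weights for which they hold must span a range exponential in $r$ (Theorem 4).

The use of distinct weights to separate columns goes back at least to Brockett [3], and sorted penalties are known in sparse recovery [8]. The second-order step in Proposition 1 is analogous to arguments for complementarity constraints [7]. The main new tools are two dimension-free estimates, Lemmas 3 and 4, which allow an induction over the columns. We have not optimized the constants, and they are far too conservative for practical use.

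### 1.3 Notation

We write $[r]=\{1,\dots,r\}$ and $X_+=\max(0,X)$. The matrix $X_J$ consists of the columns of $X$ indexed by $J$. The vector of ones is $e$, and $e_j$ is a coordinate vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ denote the spectral (or Euclidean), Frobenius, nuclear and entrywise $\ell_1$ norms. Matrix inequalities are entrywise, and we use that $0\le A\le B$ implies $\|A\|\le\|B\|$. With ${\rm sym}(A)=(A+A^\top)/2$, the projection onto the tangent space of ${\rm St}(n,r)$ at $X$ is
$$\Pi_X(Z)=Z-X\,{\rm sym}(X^\top Z).$$

## 2 Preliminaries

### 2.1 Column penalties and stationary points

A unit vector $x$ is called *oriented* if $\vartheta_\gamma(x)\le\vartheta_\gamma(-x)+\frac14$. At least one of $x$ and $-x$ is oriented.

**Lemma 1.** *Let $x\in\mathbb R^n$ be a unit vector and $-s\in\partial\vartheta_\gamma(x)$. Then $s\ge0$, $s$ vanishes where $x$ is positive, and*
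$$\|s\|\le\kappa,\qquad \|s\|\,\|x_-\|\le\kappa\langle s,x_-\rangle,\qquad \|x_-\|^2\le\langle s,x_-\rangle,$$
$$\tfrac12\|x_-\|^2\le\vartheta_\gamma(x)\le\langle s,x_-\rangle\le\kappa.$$
*If $x$ is oriented, then $\|x_+\|^2\ge1/(8\kappa^2)$.*

*Proof.* Convexity and $\vartheta_\gamma(x_+)=0$ give $\vartheta_\gamma(x)\le\langle s,x_-\rangle$.

For $\gamma>0$ we have $s=\min(x_-/\gamma,1)$. Hence $x_-\le s\le\kappa x_-$ and $\frac12\|x_-\|^2\le\vartheta_\gamma(x)\le\frac\kappa2\|x_-\|^2$. These give the displayed inequalities. Orientation gives $1-\|x_+\|^2\le\kappa\|x_+\|^2+\frac12$, so $\|x_+\|^2\ge1/(4\kappa)$.

For $\gamma=0$ we have $s\in[0,1]^n$ and $\langle s,x_-\rangle=\|x_-\|_1\ge\|x_-\|$. Again the displayed inequalities follow. Orientation gives $1-\|x_+\|\le\|x_-\|\le\kappa\|x_+\|+\frac14$, so $\|x_+\|\ge3/(8\kappa)$. ∎

For $w\in\mathbb R^r_+$, let $\psi_w(X)=\sum_jw_j\vartheta_\gamma(X_j)$. A *$w$-multiplier* at $X$ is a matrix $W$ with $-W\in\partial\psi_w(X)$.

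Each of our penalties is a minimum of finitely many *pieces* of the form $\psi_w+\text{constant}$, whose positive weights lie in $[\omega,1]$. Penalty (1.3) has one piece. The pieces of (1.4) are
$$\psi_{J,j}(X)=\sum_{k\in J}\vartheta_\gamma(X_k)+\omega\vartheta_\gamma(X_j)+2\kappa\omega(r-1-|J|),\qquad J\subset[r],\ j\in[r]\setminus J.$$
A piece, or its weight vector, is *active* at $X$ if it attains the minimum there.

**Definition 1.** Let $X\in{\rm St}(n,r)$ and $\tau\ge0$.

- $X$ is *$\tau$-stationary* for (1.2) if $\|\Pi_X(\nabla f(X)-\rho W)\|_F\le\tau$ for some active $w$ and some $w$-multiplier $W$.
- $X$ is *sign-stable* if changing the sign of a single column does not decrease $\Phi_\rho$.

A local minimizer of (1.2) remains a local minimizer when $\psi$ is replaced by any active piece. It is therefore $0$-stationary.

Changing the sign of a column changes $f$ by at most $2G$. Suppose that $w$ is active, $w_j>0$, and $X_j$ is not oriented. Since $\psi$ lies below the active piece, the matrix $X'$ obtained by negating $X_j$ satisfies
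$$\Phi_\rho(X')<\Phi_\rho(X)+2G-\rho\omega/4.\tag{2.1}$$

### 2.2 Multipliers on the Stiefel manifold

Fix $X\in{\rm St}(n,r)$ and a $w$-multiplier $W$. Throughout the paper we write
$$P=X_+,\quad N=X_-,\quad \Lambda=-{\rm sym}(X^\top W),\quad E=\Pi_X(W)=W+X\Lambda,$$
and call $g=g(X,W)=\|E\|_*$ the *residual*. The matrix $W$ is nonnegative and vanishes on the support of $P$. Hence
$$m_j:=\langle W_j,N_j\rangle=\Lambda_{jj}\ge0.$$
Put $m_J=\sum_{j\in J}m_j$ and $\varepsilon_J=\|N_J\|_F$, and omit the subscript when $J=[r]$. By Lemma 1,
$$\|W_j\|\le\kappa w_j,\quad \|W_j\|\|N_j\|\le\kappa m_j,\quad w_j\|N_j\|^2\le m_j,\quad w_j\vartheta_\gamma(X_j)\le m_j.\tag{2.2}$$
For every $H\in\mathbb R^{n\times r}$,
$$\langle W,H\rangle=\langle E,H\rangle-\sum_{k,l}\Lambda_{kl}\langle X_k,H_l\rangle,\qquad \langle E,H\rangle\le g\|H\|.\tag{2.3}$$
For $k\ne l$, orthogonality of the columns gives
$$R_{kl}:=\langle P_k,N_l\rangle+\langle P_l,N_k\rangle=\langle P_k,P_l\rangle+\langle N_k,N_l\rangle.\tag{2.4}$$

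**Lemma 2.** *For $J\subset[r]$ and $j\in[r]$:*

1. $\sum_{l\in J}\|\Lambda_l\|\|N_l\|\le\kappa m_J+g\varepsilon_J$;
2. $\sum_{l}\|(\Lambda_l)_+\|\|N_l\|\le\varepsilon(\kappa m+g)$;
3. $g(X_{[j]},W_{[j]})\le2g+\kappa\sum_{l>j}w_l$, *where the left side is computed on* ${\rm St}(n,j)$.

*Proof.* We have $\Lambda_l=X^\top(E_l-W_l)\le X^\top E_l+N^\top W_l$. Therefore
$$\|\Lambda_l\|\le\|E_l\|+\|W_l\|,\qquad \|(\Lambda_l)_+\|\le\|E_l\|+\varepsilon\|W_l\|.$$
Items 1 and 2 follow from (2.2), the Cauchy–Schwarz inequality and $\|E\|_F\le g$.

For Item 3, split $X=[Y\ Z]$ and $W=[V\ U]$ after column $j$. The lower left block of $\Lambda$ is $\Lambda_{21}=-\frac12(Z^\top V+U^\top Y)$, and $Z^\top E_{[j]}=\frac12(Z^\top V-U^\top Y)$. Hence
$$\Pi_Y(V)=E_{[j]}-Z\Lambda_{21}=(I+ZZ^\top)E_{[j]}+ZU^\top Y.$$
Take nuclear norms and use $\|U\|_*\le\sum_{l>j}\|W_l\|$. ∎

## 3 Error bound and exact penalties for local minimizers

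The constants $\kappa,\eta,\varepsilon_0$ do not depend on $r$, so the next three lemmas also apply to any subset of the columns. The first treats nearly nonnegative matrices and allows arbitrary weights.

**Lemma 3.** *If $\varepsilon\le\varepsilon_0$, then $m\le4g\sqrt\varepsilon$.*

*Proof.* We may assume $\varepsilon>0$. Note that $\|P\|\le1+\varepsilon\le1.01$.

*Step 1: choosing one entry in each row.* Let $S$ be the off-diagonal part of $P^\top P$. By (2.4), $0\le S\le P^\top N+N^\top P$, so $\|S\|\le2.02\varepsilon$. Put $\beta=2.25\varepsilon$. As in the Schur test, the vector $v=(\beta I-S)^{-1}e$ is positive and satisfies $Sv\le\beta v$.

In each row $i$, choose $l(i)$ maximizing $P_{il}v_l$. Let $O$ be $P$ with the entries $(i,l(i))$ set to zero. Then
$$\|O_k\|^2\le\sum_{i:\,l(i)\ne k}P_{ik}P_{i,l(i)}\frac{v_{l(i)}}{v_k}\le\frac{(Sv)_k}{v_k}\le\beta.$$
Thus $0\le O^\top O\le\beta I+S$, and $\|O\|\le\sqrt{2\beta}\le2.2\sqrt\varepsilon$. Since only one entry per row was removed,
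$$S_{kl}\le\langle O_k,P_l\rangle+\langle O_l,P_k\rangle\le2S_{kl}\qquad(k\ne l).\tag{3.1}$$

*Step 2: testing (2.3).* Take $H=N-O$. Then $\langle W,H\rangle=m$ and $\|H\|\le\varepsilon+2.2\sqrt\varepsilon$. The diagonal terms in (2.3) contribute
$$\sum_km_k(\|N_k\|^2+\|O_k\|^2)\le2.26\,\varepsilon m.$$
For $k\ne l$, (2.4) gives $\langle X_k,N_l\rangle+\langle X_l,N_k\rangle=S_{kl}-\langle N_k,N_l\rangle$. Together with (3.1), this yields
$$-R_{kl}\le\langle X_k,H_l\rangle+\langle X_l,H_k\rangle\le\langle O_k,N_l\rangle+\langle O_l,N_k\rangle.$$
By the symmetry of $\Lambda$ and Lemma 2, the off-diagonal terms contribute at most
$$\sum_{k\ne l}|\Lambda_{kl}|\langle O_k,N_l\rangle+\sum_{k\ne l}(\Lambda_{kl})_+\langle P_k,N_l\rangle\le2.2\sqrt\varepsilon\,(\kappa m+g\varepsilon)+1.01\,\varepsilon(\kappa m+g).$$
Adding these estimates and using $\sqrt\varepsilon\le1/(10\kappa)$, we obtain $m\le0.26\,m+2.43\,g\sqrt\varepsilon$. ∎

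The second lemma allows one column to be far from nonnegative. Its test direction raises that column where it is negative and enlarges the other columns in the same rows. The two changes nearly cancel in the orthogonality constraints.

**Lemma 4.** *Let $J=[r-1]$. If $\varepsilon_J\le\varepsilon_0$, then $m_r\|P_r\|^2\le4\kappa m_J+2g$.*

*Proof.* Put $H_r=N_r$. For $k\in J$, let $H_k$ agree with $P_k$ in the rows where $X_r$ is negative, and vanish elsewhere. Then $\langle W,H\rangle=m_r$. Since $\|P_J\|\le1.01$, we have $\|H\|\le1.43$. We estimate the terms of $-\sum_{k,l}\Lambda_{kl}\langle X_k,H_l\rangle$.

The term $(r,r)$ equals $m_r\|N_r\|^2$. For $k\in J$, the term $(k,k)$ equals $-m_k\|H_k\|^2\le0$.

Since $\langle X_r,H_k\rangle=-\langle N_r,P_k\rangle$, the terms $(k,r)$ and $(r,k)$ add up to
$$\Lambda_{kr}\langle N_k,N_r\rangle\le\|\Lambda_k\|\|N_k\|.$$

For distinct $k,l\in J$, we have $|\langle X_k,H_l\rangle|\le\max\{\langle P_k,P_l\rangle,\langle N_k,P_l\rangle\}\le R_{kl}$. These terms therefore add up to at most $2\|P_J\|\sum_{l\in J}\|\Lambda_l\|\|N_l\|$.

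Now (2.3) and Lemma 2 give
$$m_r(1-\|N_r\|^2)\le3.02\,(\kappa m_J+g\varepsilon_J)+1.43\,g.$$
The claim follows because $1-\|N_r\|^2=\|P_r\|^2$. ∎

Together, these estimates pass near-feasibility from $r-1$ columns to $r$ columns with no loss in the constant.

**Lemma 5.** *Let $J=[r-1]$, and suppose that $w_r>0$ and $w_r\le\eta w_k$ for all $k\in J$. If $X_r$ is oriented, $\varepsilon_J\le\varepsilon_0$ and $g\le4\kappa\eta w_r$, then $\varepsilon\le\varepsilon_0$.*

*Proof.* Put $t=(8\kappa\eta)^{1/3}=2\cdot10^{-7}\kappa^{-8}$. By Lemma 2, $g(X_J,W_J)\le2g+\kappa w_r\le2\kappa w_r$. Lemma 3 for $X_J$, together with (2.2), gives
$$\frac{w_r}{\eta}\,\varepsilon_J^2\le m_J\le8\kappa w_r\sqrt{\varepsilon_J}.$$
Hence $\sqrt{\varepsilon_J}\le t$ and $m_J\le8\kappa tw_r$. The last bound is trivial if $J$ is empty. By Lemmas 1 and 4,
$$m_r\le8\kappa^2(32\kappa^2t+t^3)w_r\le264\,\kappa^4tw_r.$$
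Therefore $\varepsilon^2\le m/w_r\le272\,\kappa^4t\le10^{-4}\kappa^{-4}=\varepsilon_0^2$. ∎

We can now state the error bound. It does not assume that $X$ is close to the feasible set.

**Theorem 1.** *Let $n\ge r$ and $\gamma\in[0,1]$, and let $\psi$ be (1.3) or (1.4). Let $w$ be active at $X\in{\rm St}(n,r)$, and suppose that every column with $w_j>0$ is oriented. Then every $w$-multiplier $W$ satisfies*
$$\|\Pi_X(W)\|_*\ \ge\ \min\Big\{\omega^2,\ \frac\omega4\|X_-\|_F^{3/2}\Big\}.$$
*More precisely, if $g\le\omega^2$, then all $w_j$ are positive and $\|X_-\|_F^{3/2}\le4g/\omega$.*

*Proof.* Assume $g\le\omega^2$. It suffices to show that all weights are positive and $\varepsilon\le\varepsilon_0$. Indeed, (2.2) and Lemma 3 then give $\omega\varepsilon^2\le m\le4g\sqrt\varepsilon$.

*Case 1: the graded penalty.* By Lemma 2, for each $j$,
$$g(X_{[j]},W_{[j]})\le2\omega^2+2\kappa\eta w_j\le4\kappa\eta w_j.$$
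Apply Lemma 5 successively to $X_{[1]},\dots,X_{[r]}$.

*Case 2: the sorted penalty.* After permuting the columns, the active piece is $\psi_{J,j}$ with $J=[j-1]$. By Lemma 1,
$$\tfrac12\varepsilon_J^2\le\psi(X)\le\psi_{\emptyset,1}(X)\le2\kappa\omega r=2\kappa\eta\le\tfrac12\varepsilon_0^2.\tag{3.2}$$
The weights after column $j$ vanish, so $g(X_{[j]},W_{[j]})\le2\omega^2\le4\kappa\eta\omega$. Lemma 5 gives $\varepsilon_{[j]}\le\varepsilon_0$. By (2.2) and Lemma 3,
$$\omega\vartheta_\gamma(X_j)\le m_j\le8\omega^2\sqrt{\varepsilon_0}<\omega^2.$$
If $j<r$, it follows that
$$\psi_{[j],j+1}(X)-\psi_{J,j}(X)\le\vartheta_\gamma(X_j)+\omega\kappa-2\kappa\omega<0.$$
This is impossible because $\psi_{J,j}$ is active. Thus $j=r$. ∎

To pass from small infeasibility to exact feasibility, we use the piecewise linear structure of $\vartheta_0$.

**Proposition 1.** *Let $\gamma=0$, $0<\omega\le1$, $w\in[\omega,1]^r$ and $\xi=\omega^3/(2000n^3)$. Let $\rho>(G+L+\tau)/\xi$. Suppose that $X$ is $\tau$-stationary for $f+\rho\psi_w$ on ${\rm St}(n,r)$ and that $\|X_-\|_F\le\xi^2/(2n^2)$. If $n=r$, or if $X$ is a local minimizer, then $X\ge0$.*

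*Proof.* Suppose that $X$ has a negative entry. Stationarity gives a symmetric matrix $\Gamma$ with
$$X\Gamma=-W+Z,\qquad\|Z\|_F\le\xi.$$
For a local minimizer we can take $Z=\nabla f(X)/\rho$. We have $\|\Gamma\|_F\le2n$ and $\Gamma_{kk}\ge-\xi$.

Let $d_i=P_{i,j(i)}$ be a largest entry of row $i$ of $P$. Let $X^\circ$ contain only these entries. By (2.4), every other positive entry satisfies $P_{il}^2\le\langle P_{j(i)},P_l\rangle\le2\varepsilon$. Hence $\|X-X^\circ\|_F\le n\sqrt{2\varepsilon}\le\xi$. The $i$th row of the stationarity equation now gives
$$|d_i\Gamma_{j(i),l}+W_{il}|\le3n\xi\qquad\text{for all }i,l.\tag{3.3}$$

Put $a=\omega/(4n)$, and note that $n\varepsilon<a$. Call row $i$ *large* if $d_i\ge a$. Call a pair of columns *linked* if it has the form $\{j(i),l\}$ with $X_{il}<0$. At a negative entry, $W_{il}\ge\omega$. So (3.3) shows that every row containing a negative entry is large, and that
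$$\Gamma_{jl}\le-\omega/2\qquad\text{for every linked pair }\{j,l\}.\tag{3.4}$$

*Step 1: a large row has only one positive entry.* Otherwise, among the positive entries $X_{il}$ with $i$ large and $l\ne j(i)$, choose the greatest. Call it $b$, and write $j=j(i)$. By (3.3), $|\Gamma_{jl}|\le3n\xi/a<\omega/2$, so $\{j,l\}$ is not linked.

Any negative product $X_{kj}X_{kl}$ thus lies in a large row with $j(k)\notin\{j,l\}$. Its positive factor is at most $b$. This gives the contradiction
$$0=\langle X_j,X_l\rangle\ge ab-n\varepsilon b>0.$$

Two orthogonal columns with intersecting supports have a negative product in some row. By what we have just proved, such columns are linked.

*Step 2: some row of small norm has two positive entries.* Let $X_{il}=-\nu$ be the most negative entry. Then
$$0=\langle X_{j(i)},X_l\rangle\le-a\nu+n\nu^2+\langle P_{j(i)},P_l\rangle.$$
Since $n\nu<a$, some row $i_0$ has two positive entries. From now on let $j=j(i_0)$, and let $l\ne j$ satisfy $X_{i_0l}>0$. The pair $\{j,l\}$ is linked and $W_{i_0l}=0$. By (3.3) and (3.4), $d_{i_0}\le6n\xi/\omega$. So row $i_0$ has norm at most $7n\xi/\omega<1$. This is impossible if $n=r$.

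*Step 3: a descent curve.* Assume that $X$ is a local minimizer. Select the largest entry of each column. It is at least $1/(2\sqrt n)$, so it belongs to $X^\circ$ and its row is large. For each linked pair, also select one negative entry that links it.

Let $\mathcal V$ be the space of matrices supported on the selected positions. Let $\mathcal W$ be the space of symmetric matrices supported on the diagonal and the linked pairs. These spaces have the same dimension. By Step 1, $Y^\top Y\in\mathcal W$ whenever the support of $Y$ is contained in that of $X$.

For $D\in\mathcal V$, each selected position contributes to its own pair in $(X^\circ)^\top D+D^\top X^\circ$, with coefficient at least $a$. Hence
$$\|X^\top D+D^\top X\|_F\ge(a-2\xi)\|D\|_F\ge\tfrac a2\|D\|_F,$$
and $D\mapsto X^\top D+D^\top X$ is a bijection from $\mathcal V$ to $\mathcal W$.

Put $H_0=e_{i_0}(e_j-e_l)^\top$. By Step 2, $\|X^\top H_0+H_0^\top X\|_F\le20n\xi/\omega$. The implicit function theorem gives a smooth curve
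$$X(t)=X+tH_0+D(t)\in{\rm St}(n,r),\qquad D(t)\in\mathcal V,\quad D(0)=0,$$
with $\|D'(0)\|_F\le160n^2\xi/\omega^2=0.08\,\omega/n$.

For small $t$, this curve has the sign pattern of $X$. Write $\Delta=X(t)-X$, so that $X^\top\Delta+\Delta^\top X=-\Delta^\top\Delta$. Local minimality gives
$$0\le\langle\nabla f(X)-\rho W,\Delta\rangle+\tfrac L2\|\Delta\|_F^2=-\tfrac\rho2\langle\Gamma,\Delta^\top\Delta\rangle+\tfrac L2\|\Delta\|_F^2.$$
Dividing by $t^2$ and letting $t\to0$, we get $\langle\Gamma,H^\top H\rangle\le3\xi$ for $H=H_0+D'(0)$. On the other hand, (3.4) gives
$$\langle\Gamma,H^\top H\rangle\ge\Gamma_{jj}+\Gamma_{ll}-2\Gamma_{jl}-3\|\Gamma\|\|D'(0)\|_F\ge0.52\,\omega-2\xi>3\xi.$$
This contradiction completes the proof. ∎

**Theorem 2.** *Let $n\ge r$, $\gamma=0$ and $\tau\ge0$, and let $\psi$ be (1.3) or (1.4). Suppose that*
$$\rho>10^{11}\,n^{13}\,\omega^{-10}(G+L+\tau).$$

1. *Every sign-stable local minimizer of (1.2) lies in $\mathcal S_+^{n,r}$ and is a local minimizer of (1.1).*
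2. *If $n=r$, every sign-stable $\tau$-stationary point of (1.2) is a permutation matrix.*

*Conversely, each local minimizer of (1.1) is a local minimizer of (1.2) for all sufficiently large $\rho$.*

*Proof.* Let $X$ be sign-stable and $\tau$-stationary, with active weights $w$ and multiplier $W$. By (2.1), all columns of positive weight are oriented. Moreover,
$$g\le\sqrt r\,(G+\tau)/\rho\le10^{-11}n^{-12}\omega^{10}.$$
By Theorem 1, $w\in[\omega,1]^r$ and
$$\|X_-\|_F^{3/2}\le4\cdot10^{-11}n^{-12}\omega^9\le\big(\xi^2/(2n^2)\big)^{3/2}.$$
Proposition 1, applied to the active piece, shows that $X$ is feasible in both cases. Since $\Phi_\rho=f$ on $\mathcal S_+^{n,r}$, a feasible local minimizer of (1.2) is locally optimal for (1.1).

For the converse, let $\overline X$ minimize $f$ on $\mathcal S_+^{n,r}\cap B$, where $B$ is a ball centered at $\overline X$. Choose a smooth $h\ge0$ that vanishes near $\overline X$ and equals a large constant outside $B$. Then $\overline X$ minimizes $f+h$ on $\mathcal S_+^{n,r}$.

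Global minimizers of $f+h+\rho\psi$ are sign-stable, so by Item 1 they are feasible for large $\rho$. Thus $\overline X$ is one of them. Since $h$ vanishes near $\overline X$, the claim follows. ∎

Many objectives are invariant under column sign changes. Examples are all functions of $XX^\top$, and the Hadamard-square formulation of the quadratic assignment problem used in [11, 14]. For these, sign-stability can be built into the penalty.

**Corollary 1.** *In Theorem 2, suppose that $f$ is invariant under column sign changes. Replace $\vartheta_0(x)$ in $\psi$ by $\min\{\vartheta_0(x),\vartheta_0(-x)\}$. Then every local minimizer of the resulting problem on ${\rm St}(n,r)$ is, up to the signs of its columns, a local minimizer of (1.1).*

*Proof.* The new objective $\widetilde\Phi$ is sign invariant and satisfies $\widetilde\Phi\le\Phi_\rho$. Given a local minimizer $X$, change signs so that $\vartheta_0(X_j)\le\vartheta_0(-X_j)$ for all $j$. Then $\widetilde\Phi(X)=\Phi_\rho(X)$, so $X$ is a sign-stable local minimizer of $\Phi_\rho$. ∎

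**Remark 1.** Theorem 2 allows zero rows. This does not conflict with [11, Example 1], whose objective is not differentiable.

## 4 Penalty method for problem (1.1)

In this section $\gamma>0$ and $\psi$ is the sorted penalty, so every piece is smooth. Put $\widehat L=L+G+2\kappa\rho$.

**Algorithm 1.** Choose any $X\in{\rm St}(n,r)$ and $\rho,\tau>0$. Repeat the following steps.

1. Find active weights $w$ at $X$ by sorting.
2. If a column with $w_j>0$ is not oriented, change its sign and return to Step 1.
3. Compute $D=\Pi_X(\nabla f(X)+\rho\nabla\psi_w(X))$. If $\|D\|_F\le\tau$, stop.
4. Put $V=-D/\widehat L$ and replace $X$ by $(X+V)(I+V^\top V)^{-1/2}$.

**Theorem 3.** *If $\rho\ge\sqrt r\,(G+\tau)/\omega^2$, then Algorithm 1 stops after at most $32\kappa r$ sign changes and $\rho\widehat L/\tau^2$ gradient steps. Its output is a $\tau$-stationary point of (1.2) with*
$$\|X_-\|_F\le\Big(\frac{4\sqrt r\,(G+\tau)}{\omega\rho}\Big)^{2/3}.$$

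*Proof.* We use the standard descent argument on manifolds [2]. By (3.2), the oscillation of $\Phi_\rho$ on ${\rm St}(n,r)$ is at most $2\sqrt r\,G+2\kappa\eta\rho\le4\kappa\eta\rho$. By (2.1), each sign change decreases $\Phi_\rho$ by at least $\rho\omega/8$.

For a gradient step, let $F$ be $f$ plus $\rho$ times the active piece. Its gradient is $(L+\kappa\rho)$-Lipschitz. By (3.2), $\|\nabla\psi_w(X)\|_F\le\kappa(\varepsilon_0+\omega)\le\kappa$, so $\|\nabla F(X)\|_F\le G+\kappa\rho$.

The new iterate $X'$ is the projection of $X+V$ onto the spectral unit ball. Hence $\|X'-X\|_F\le\|V\|_F$. Also
$$\|X'-X-V\|_F=\|(I+V^\top V)^{1/2}-I\|_F\le\tfrac12\|V\|_F^2.$$
Consequently,
$$\Phi_\rho(X')\le F(X')\le F(X)+\langle D,V\rangle+\frac{\widehat L}2\|V\|_F^2\le\Phi_\rho(X)-\frac{\tau^2}{2\widehat L}.$$
Both counts follow. At termination, the columns of positive weight are oriented and $g\le\sqrt r\,(G+\tau)/\rho\le\omega^2$. Theorem 1 gives the last estimate. ∎

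For fixed $\gamma,G,L$ and $\epsilon\le1$, stationarity and infeasibility at most $\epsilon$ are therefore reached in $O(r^5\epsilon^{-2}+r^3\epsilon^{-5})$ steps. This does not improve on the rate of the feasible method in [12]. What it adds is a guarantee for the Stiefel penalty approach from an arbitrary start, without constructing a feasible point.

**Remark 2.** Stationarity in Theorem 3 refers to (1.2). A limit of such points that has a zero row need not be stationary for (1.1), as the unweighted quadratic penalty already shows. Take $f(X)=-X_{31}-X_{32}$ on ${\rm St}(3,2)$ and
$$X(s)=\begin{pmatrix}1-s&-s\\-s&1-s\\y&y\end{pmatrix},\qquad y=\sqrt{2s(1-s)},\quad 0\le s\le\tfrac12.$$
On this curve, $f+\rho\|X_-\|_F^2=-2y+2\rho s^2$. It has an interior minimizer $s_\rho$, and $s_\rho\to0$ as $\rho\to\infty$.

The curve is locally the fixed set of the symmetry that exchanges the two columns and the first two rows. Hence $X(s_\rho)$ is stationary on ${\rm St}(3,2)$. At the limit $X(0)$, rotating the first column toward $e_3$ is a feasible first-order descent.

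With $X(0)$ as the starting point and the auxiliary feasible point, these matrices pass the tests of [11, Algorithm 1]. So the stationarity conclusion of [11, Theorem 3] needs a further hypothesis at zero rows.

## 5 Necessity of unequal weights

We now show that the geometric decay in (1.3) cannot be avoided with fixed weights. The case $w=e$ of Item 1 below is the $\ell_1$ penalty of [11].

**Theorem 4.** *Let $w_1\ge\dots\ge w_r>0$.*

1. *There is an absolute constant $\sigma>1$ with the following property. Let $\gamma=0$ and $n\ge r\ge8$, and suppose that $w_j\le\sigma w_{j+6}$ for some $j$. Then some infeasible $X^*\in{\rm St}(n,r)$ is a sign-stable strict local minimizer of $\|X-X^*\|_F^2+\rho\psi_w(X)$ for every $\rho>0$.*
2. *Let $\gamma=1$ and $n\ge r\ge3$, and suppose that $w_j\le4w_{j+2}$ for some $j$. Then $\psi_w$ has an infeasible stationary point on ${\rm St}(n,r)$ whose columns are all oriented.*

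*Proof.* **Item 1.** Let $A$ be the orthogonal $7\times7$ matrix of Appendix A. It has negative entries and satisfies $Ae=A^\top e=e$. By Lemma 6, the directional derivative of $\|X_-\|_1$ at $A$ is positive on the unit sphere of the tangent space. By compactness, this persists for column weights whose ratios are at most some $\sigma>1$. For such weights, $A$ is a local minimizer of the weighted penalty on ${\rm St}(7,7)$.

Move columns $j,\dots,j+6$ to the front. Choose $U\in\mathcal S_+^{n-7,r-7}$ without zero rows, and put $X^*={\rm diag}(A,U)$. Consider
$$X=\begin{pmatrix}A'&B\\C&U'\end{pmatrix}\in{\rm St}(n,r)$$
near $X^*$. Orthogonality gives $(A'e)^\top Be+(U'e)^\top Ce=0$. This is a linear relation among the entries of $B$ and $C$, with coefficients between two positive constants. Hence, for some $c>0$,
$$\|B_-\|_1+\|C_-\|_1\ge c\|C\|_F.$$

Since $A'^\top A'=I-C^\top C$, the polar factor of $A'$ is within $\|C\|_F^2$ of $A'$, and it is close to $A$. The penalty is Lipschitz, so for some constant $K$,
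$$\psi_w(X)\ge\psi_w(X^*)-K\|C\|_F^2+c\,(\min_kw_k)\|C\|_F\ge\psi_w(X^*)$$
near $X^*$. Adding $\|X-X^*\|_F^2$ makes the minimum strict. Finally, $\vartheta_0(-x)-\vartheta_0(x)=e^\top x$, and all column sums of $X^*$ are positive. So $X^*$ is sign-stable.

**Item 2.** Index the three columns $j,j+1,j+2$ by $i$, and put $t_i=c/w_i$, with $c$ chosen so that $\sum_it_i=1$. The hypothesis gives $t_i\le2/3$. The vector $u$ with $u_i=\sqrt{(1-t_i)/2}$ has unit norm. So $Q=2uu^\top-I_3$ is symmetric and orthogonal, and $Q_-={\rm diag}(t_i)$.

Place $Q$ in these three columns. Complete it block diagonally by a nonnegative orthonormal block, or by zero rows if $r=3$. The multiplier equals $cI_3=Q(cQ)$ on the block of $Q$ and vanishes elsewhere. Its tangent projection is therefore zero. All columns are oriented because $t_i^2<1/2$. ∎

Thus exactness for sign-stable local minimizers requires $w_1/w_r\ge\sigma^{\lfloor(r-1)/6\rfloor}$. For the quadratic penalty, the absence of infeasible oriented stationary points requires $w_1/w_r\ge2^{r-2}$. When $\gamma=1$, the ratio $\eta$ is an absolute constant. By Theorem 1, the least possible range of the weights in that case is therefore $2^{\Theta(r)}$.

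**Remark 3.** For fixed weights, sign changes cannot be omitted either. Let $n=r\ge2$ and $\gamma=0$. The derivative of $\psi_w$ at $-I$ along a skew-symmetric $H\ne0$ is $\sum_{i\ne j}w_j(H_{ij})_->0$. So $-I$ is a strict local minimizer for all positive weights.

## 6 Conclusions

Infeasible local minimizers of Stiefel penalty problems can be removed by giving the columns different priorities and allowing column sign changes. This yields a global error bound and an exact penalty for local minimizers, for all $n\ge r$ and all objectives with Lipschitz gradient. Fixed priorities need an exponential range of weights, whereas priorities obtained by sorting need only a polynomial range.

These results concern feasibility and local optimality, and give no bound on the quality of the objective value. We have not tested the penalties numerically. It remains to find realistic values of the ratio $\eta$.

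## Appendix A. A sharp local minimizer of order seven

Index rows and columns by $\mathbb Z_7$. Define $A_{ii}=-\frac12$ and $A_{i,i+s}=\frac12$ for $s\in\{1,2,4\}$, and let all other entries be zero. Then $2A$ is the classical circulant weighing matrix of order 7 and weight 4 [6]. The supports of two distinct rows meet in exactly two positions, where the products have opposite signs. The same holds for columns. Thus $A$ is orthogonal, and $Ae=A^\top e=e$.

**Lemma 6.** *The directional derivative of $X\mapsto\|X_-\|_1$ at $A$ is positive along every nonzero tangent vector $H$.*

*Proof.* Write $H=A\Omega$ with $\Omega$ skew-symmetric. Then $\langle A,H\rangle=0$ and $e^\top He=0$. Since $\|X_-\|_1=\frac12(\|X\|_1-e^\top Xe)$ and ${\rm sign}(A)=2A$, the directional derivative equals
$$\frac12\sum_{A_{ij}=0}|H_{ij}|.$$

Suppose that this vanishes, and write $H_{ij}=A_{ij}z_{ij}$ on the support of $A$. Fix $i$ and $s\in\{1,2,4\}$, and consider rows $i,i-s$ and columns $i,i+s$. The equations $AH^\top+HA^\top=0$ and $A^\top H+H^\top A=0$ give
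$$z_{ii}+z_{i-s,i}=z_{i,i+s}+z_{i-s,i+s},\qquad z_{ii}+z_{i,i+s}=z_{i-s,i}+z_{i-s,i+s}.$$
Hence $z_{i,i+s}=z_{i-s,i}$ and $z_{ii}=z_{i-s,i+s}$.

The first identity makes $z$ constant on each cyclic diagonal of offset $1$, $2$ or $4$. The second equates these three constants with every $z_{ii}$. So $H$ is a multiple of $A$, and $\langle A,H\rangle=0$ forces $H=0$. ∎

## References

1. N. Boumal, Maximizing the 4-norm over orthogonal matrices has a benign landscape, *Race to the Bottom* (blog), December 2024.
2. N. Boumal, P.-A. Absil and C. Cartis, Global rates of convergence for nonconvex optimization on manifolds, *IMA J. Numer. Anal.* 39 (2019).
3. R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, *Linear Algebra Appl.* 146 (1991).
4. X. Chen, Y. He and Z. Zhang, Tight error bounds for the sign-constrained Stiefel manifold, *SIAM J. Optim.* 35 (2025).
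5. G. Di Pillo and L. Grippo, Exact penalty functions in constrained optimization, *SIAM J. Control Optim.* 27 (1989).
6. A. V. Geramita and J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*, Marcel Dekker, 1979.
7. X. M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints, *J. Optim. Theory Appl.* 123 (2004).
8. X. Huang, L. Shi and M. Yan, Nonconvex sorted $\ell_1$ minimization for sparse approximation, *J. Oper. Res. Soc. China* 3 (2015).
9. B. Jiang, X. Meng, Z. Wen and X. Chen, An exact penalty approach for optimization with nonnegative orthogonality constraints, *Math. Program.* 198 (2023).
10. D. Jin, Local maxima of the entrywise $\ell_4$ norm on the orthogonal group, arXiv:2607.12431.
11. Y. Qian, S. Pan and L. Xiao, Error bound and exact penalty method for optimization problems with nonnegative orthogonal constraint, arXiv:2111.03457.
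12. L. Wang, X. Liu and X. Chen, A support-set algorithm for optimization problems with nonnegative and orthogonal constraints, arXiv:2511.03443.
13. S. Wang, T.-H. Chang, Y. Cui and J.-S. Pang, Clustering by orthogonal NMF model and non-convex penalty optimization, arXiv:1906.00570.
14. Z. Wen and W. Yin, A feasible method for optimization with orthogonality constraints, *Math. Program.* 142 (2013).
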